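\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1}: }

\title{\LARGE \bf Guaranteed Survival in the Power Allocation Game\\ with Generic Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines the networks of friends and adversaries on which some generic distribution of power makes a given group of countries survive in every pure strategy Nash equilibrium of the Li--Morse power allocation game. Generic means that no two distinct sets of countries have the same total power. There are two main results. First, if countries' additive priorities can be chosen along with their powers, such a guarantee is possible exactly when the group has a \emph{hierarchy} of guarantors. Second, if countries value all their relations equally, or if the guarantee must hold for all monotone preferences, it is possible exactly when the group has a \emph{concert} of guarantors. Both conditions depend only on the signed graph and the group. In particular, if every country has an adversary, then for all generic powers, all friendships and all additive priorities, some equilibrium leaves a country unsafe.
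\end{abstract}

\section{Introduction}

\subsection{Question}

Can power be distributed so that every country is sure to survive? Balance of power theory \cite{waltz} suggests looking for a distribution in which rivals hold one another in check. The power allocation game of Li and Morse \cite{pag} makes the question precise. Each country divides its power among a reserve, support for its friends and offense against its adversaries, and it survives if its total support covers its total threat. Li and Morse introduced the game to learn whether a country can always survive, and which environments favor survival.

The existence results for the game are reassuring. No country is unsafe in the allocation constructed in \cite{pag}, in the balanced equilibria of \cite{balanced}, or in the equilibrium that Zhang, Li and Mei \cite{zlm} construct for countries that value all their relations equally. However, the game usually has many equilibria, and a guarantee of survival must hold in all of them. Li, Morse, Liu and Ba\c{s}ar \cite{survival} state sufficient conditions for this. Their conditions concern groups without internal enmity, and countries in the ``protectorate'' of a strong friend. They also exhibit equilibria with a single survivor when all countries are mutual adversaries. We know of no necessary and sufficient condition for general networks.

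We therefore fix an arbitrary network and an arbitrary group of countries, which may contain adversaries and may be the whole world. We ask whether \emph{some} distribution of power makes the entire group survive in every pure strategy equilibrium. Two adversaries of exactly equal power cannot destroy each other, but this protection vanishes under the slightest change in power. To exclude such coincidences we require the powers to be \emph{generic}, meaning that no two distinct sets of countries have the same total power.

\subsection{Contributions}

We answer the question for every signed graph and every group, in two settings.

\begin{enumerate}
\item Suppose each country puts its own survival first and then maximizes a sum of positive weights attached to its friends and adversaries, as in \cite{paradox}. Some choice of weights and generic powers guarantees the group's survival if and only if the group has a \emph{hierarchy} (Theorem~\ref{thm:h}). This is a ranked list of mutually non-adversarial guarantors such that, for each unlisted member of the group, the first guarantor related to it exists and is its friend.

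\item Suppose all weights are equal, as in \cite{zlm}. Some generic powers guarantee the group's survival if and only if the group has a \emph{concert} (Theorem~\ref{thm:c}). This is a set of guarantors, none hostile to a guarantor, to a guarantor's friend or to a member of the group, who befriend at least one side of every rivalry within the group. The same condition characterizes the guarantees that hold for all monotone preferences at once.
\end{enumerate}

Two consequences, both for weighted preferences and generic powers, are the following.

\begin{enumerate}
\item The survival of all countries can be guaranteed only if some country has no adversary at all. No pattern of friendships, powers or weights can replace such a country.

\item The survival of two given adversaries can be guaranteed if and only if one of them has a friend that is not an adversary of the other. The rule ``my enemy's friend is my enemy'' is thus exactly the obstruction.
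\end{enumerate}

The sufficiency proofs are short, and are close in spirit to the protectorates of \cite{survival}. The work lies in necessity, where an equilibrium with a casualty must be built for every generic power vector and, in Theorem~\ref{thm:h}, for all weights. We use network flows, which were linked to this game in \cite{balanced}, and a new potential function that extends the count of precarious countries used in \cite{zlm} to country-specific weights. Jackson and Nei \cite{jackson} prove an impossibility result for stable alliance networks in a different model, where countries choose their alliances and do not allocate power.

\section{The Networked International Environment}

We recall the model of \cite{pag}, specify the preferences, and define hierarchies and concerts.

\subsection{Countries and Relations}

The countries have labels in $\bn=\{1,\dots,n\}$. Country $i$ has a set of friends $\cF_i$ and a set of adversaries $\cA_i$. The sets $\{i\}$, $\cF_i$ and $\cA_i$ are disjoint, and both relations are symmetric. Two countries are \emph{related} if they are friends or adversaries. For $X\subseteq\bn$, write $\cF(X)=\bigcup_{i\in X}\cF_i$ and $\cA(X)=\bigcup_{i\in X}\cA_i$. A set is \emph{peaceful} if it contains no pair of adversaries. A country is \emph{neutral} if it has no adversaries; it may have friends.

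\subsection{Total Power}

Country $i$ has total power $p_i\ge 0$, and $p(X)=\sum_{i\in X}p_i$. The power vector $p$ is \emph{generic} if
\begin{equation*}
p(X)\ne p(Y)\quad\text{for all distinct } X,Y\subseteq\bn .
\end{equation*}
This excludes only finitely many hyperplanes, and it implies that all powers are positive and distinct.

\subsection{Power Allocation Strategy}

A strategy matrix is a nonnegative real matrix $U=[u_{ij}]_{n\times n}$ with row sums $p_i$, in which $u_{ij}=0$ whenever $i$ and $j$ are distinct and unrelated. Row $i$ is the strategy of country $i$. The entry $u_{ii}$ is its \emph{reserve}. The entry $u_{ij}$ is \emph{support} if $j\in\cF_i$ and an \emph{attack} if $j\in\cA_i$.

\subsection{Margin and State}

The total support and the total threat of country $i$ are
\begin{equation*}
\sigma_i=u_{ii}+\sum_{j\in\cF_i}u_{ji}+\sum_{j\in\cA_i}u_{ij},
\qquad \tau_i=\sum_{j\in\cA_i}u_{ji}.
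\end{equation*}
Their difference is the \emph{margin}
\begin{equation}\label{eq:margin}
m_i=p_i-\sum_{j\in\cF_i}u_{ij}+\sum_{j\in\cF_i}u_{ji}-\sum_{j\in\cA_i}u_{ji}.
\end{equation}
Country $i$ is \emph{safe}, \emph{precarious} or \emph{unsafe} according as $m_i$ is positive, zero or negative. It \emph{survives} if $m_i\ge0$. By (\ref{eq:margin}), row $i$ affects $m_i$ only through the support that $i$ gives, and it affects another margin $m_j$ only through $u_{ij}$.

\subsection{Preferences}

Country $i$ \emph{attains its goal} at a friend $j$ if $m_j\ge0$, and at an adversary $j$ if $m_j\le0$. Let $\cG_i(U)$ be the set of countries at which it does so. A complete and transitive preference of $i$ over strategy matrices is \emph{monotone} if it has the following properties.

\begin{itemize}
\item[(P1)] If $i$ survives in $V$ but not in $U$, it strictly prefers $V$.
\item[(P2)] If $i$ survives in both or in neither, and $\cG_i(U)\subseteq\cG_i(V)$, it weakly prefers $V$. The preference is strict if $i$ survives and the inclusion is proper.
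\end{itemize}

These are the axioms of \cite{pag}, with the last sentence of (P2) added. Without it, a country could be indifferent to the fate of all its friends.

A preference is \emph{weighted} if it satisfies (P1) and there are weights $w_{ij}>0$ such that the matrices in which $i$ survives are ranked by the \emph{score} $\sum_{j\in\cG_i(U)}w_{ij}$. The matrices in which $i$ is unsafe may be all tied, as in \cite{paradox}, or ranked by the score, as in \cite{zlm}. Our proofs cover both conventions. Weighted preferences are monotone. They are \emph{uniform} if all weights equal $1$. Uniform preferences are those of \cite{zlm}, although allocations there are integers and ours are real, as in \cite{pag}.

\subsection{Hierarchies and Concerts}

Fix a nonempty group $\cT\subseteq\bn$.

A \emph{hierarchy} for $\cT$ is a list $g_1,\dots,g_r$ of distinct countries such that
\begin{itemize}
\item[(H1)] the set $\{g_1,\dots,g_r\}$ is peaceful;
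\item[(H2)] each unlisted $v\in\cT$ is related to some listed country, and the first such country is a friend of $v$.
\end{itemize}

A \emph{concert} for $\cT$ is a possibly empty set $\cZ\subseteq\bn$ such that
\begin{itemize}
\item[(C1)] $\cA(\cZ)$ is disjoint from $\cZ\cup\cF(\cZ)\cup\cT$;
\item[(C2)] $\cT\setminus(\cZ\cup\cF(\cZ))$ is peaceful.
\end{itemize}

A concert gives a hierarchy: list $\cZ$, and then the set in (C2). The converse fails. Take five countries with friend pairs $\{1,2\}$, $\{3,4\}$ and adversary pairs $\{2,3\}$, $\{4,5\}$, and let $\cT=\bn$. The list $1,3,5$ is a hierarchy. Condition (C1) forces $\cZ\subseteq\{1\}$, and the pair $\{4,5\}$ then violates (C2).

\section{Survival in the Power Allocation Game}

\subsection{Equilibrium Concept}

Throughout, an \emph{equilibrium} is a pure strategy Nash equilibrium, that is, a strategy matrix in which no country can reach a strictly preferred matrix by changing its own row. The group $\cT$ is \emph{secure} if the game has an equilibrium and every member of $\cT$ survives in every equilibrium.

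\subsection{Guaranteed Survival: Characterization}

\begin{theorem}\label{thm:h}
For any friend and adversary relations and any group $\cT$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cT$ has a hierarchy.
\item[(b)] For some weighted preferences, $\cT$ is secure on a nonempty open set of power vectors.
\item[(c)] For some weighted preferences, $\cT$ is secure at some generic power vector.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:c}
For any friend and adversary relations and any group $\cT$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cT$ has a concert.
\item[(b)] There is a nonempty open set of power vectors on which $\cT$ is secure for all monotone preferences.
\item[(c)] For uniform preferences, $\cT$ is secure at some generic power vector.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item If no country is neutral, then for all weighted preferences and every generic power vector, some equilibrium leaves a country unsafe.
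\item For $\cT=\bn$, the conditions of Theorem~\ref{thm:c} hold if and only if every adversary pair has a member with a neutral friend.
\item If $\cT$ consists of two adversaries, the conditions of either theorem hold if and only if one of the two has a friend that is not an adversary of the other.
\end{enumerate}
\end{corollary}

The five-country example shows why the theorems differ. Let $1$ be much stronger than $3$, and $3$ much stronger than the rest. Country $1$ can support $2$ so heavily that $3$ needs all its power to keep $2$ precarious. With equal weights, $3$ then gains nothing by turning away to rescue $4$ from $5$. If $3$ values $4$ more highly than $2$, it does turn away.

\subsection{Guaranteed Survival: Construction}\label{sec:con}

In this subsection $p$ is generic and preferences are weighted. We construct an equilibrium $U^0$ in which everyone survives, together with the perturbations that will later produce a casualty.

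We use two standard facts about flows \cite{ff}. Consider a bipartite graph with nonnegative supplies on the left and capacities on the right. A \emph{shipment} is a nonnegative matrix, zero off the edges, whose row sums are at most the supplies and whose column sums are at most the capacities. It is \emph{complete} if its row sums equal the supplies.
\begin{itemize}
\item[(F1)] A complete shipment exists if and only if the supply of each set of left vertices is at most the capacity of its set of neighbors.
\item[(F2)] If a complete shipment exists, then for every shipment there is a complete one whose column sums are at least as large.
\end{itemize}
Fact (F2) holds because augmenting along a path raises one column sum and changes no other.

The first lemma is a fractional form of the Gallai--Edmonds decomposition of matching theory \cite{lp}. We include the short proof.

\begin{lemma}\label{lem:dec}
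There is a partition of $\bn$ into possibly empty sets $\cD$, $\cB$, $\cC$, with $\cD$ peaceful and $\cB=\cA(\cD)$, that admits the following nonnegative matrices, both zero off the adversary pairs:
\begin{enumerate}
\item a $\cB\times\cD$ matrix with row sums $p_b$ and column sums at most $p_d$;
\item a $\cC\times\cC$ matrix $x$ in which row $c$ and column $c$ both sum to $p_c$.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:dec}}
Let $\delta(X)=p(X)-p(\cA(X))$. The set $X_0=X\setminus\cA(X)$ is peaceful and $\cA(X_0)\subseteq\cA(X)\setminus X$. Hence
\begin{equation*}
\delta(X)=p(X_0)-p(\cA(X)\setminus X)\le\delta(X_0).
\end{equation*}
So some peaceful set $\cD$ maximizes $\delta$ over all subsets of $\bn$. Put $\cB=\cA(\cD)$ and $\cC=\bn\setminus(\cD\cup\cB)$.

For $Y\subseteq\cB$, the adversaries of $\cD\setminus\cA(Y)$ lie in $\cB\setminus Y$. Thus $\delta(\cD\setminus\cA(Y))\le\delta(\cD)$ gives $p(Y)\le p(\cA(Y)\cap\cD)$. For $X\subseteq\cC$, we have $\cA(\cD\cup X)=\cB\cup(\cA(X)\cap\cC)$. Thus $\delta(\cD\cup X)\le\delta(\cD)$ gives $p(X)\le p(\cA(X)\cap\cC)$. Both matrices now exist by (F1). In the second, total supply equals total capacity, so every column is full. $\square$

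\smallskip
Fix this partition and the matrix $x$. Call any matrix $y$ as in part 1) a \emph{deployment}. The \emph{gap} of $d\in\cD$ is
\begin{equation*}
h_d=p_d-\sum_{b\in\cB}y_{bd},
\end{equation*}
and $d$ is \emph{pinned} if $h_d=0$. A set $N\subseteq\cA_b\cap\cD$ is \emph{affordable} for $b\in\cB$ if $\sum_{d\in N}(y_{bd}+h_d)\le p_b$. The deployment is \emph{stable} if no $b$ can afford a set to which it gives more total weight than to its pinned adversaries in $\cD$. The \emph{graph of $y$} has vertex set $\cB\cup\cD$ and an edge for each positive entry.

A deployment commits all the power of $\cB$ and wastes none of it. The next lemma shows that this is compatible with the incentives of $\cB$, even when its members disagree about which adversaries matter. The recursion of \cite{pag} does not ensure stability. For instance, let a country of power $2$ have two adversaries, of powers $4$ and $1$. The recursion may spend all its power on the first, leaving both safe.

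\begin{lemma}\label{lem:stable}
There is a stable deployment $y$ such that each connected component of its graph contains exactly one member of $\cD$ with a positive gap.
\end{lemma}

\pf{Lemma~\ref{lem:stable}}
We first put the countries' weights on a common scale. Let $\bar y$ maximize $\sum y_{bd}\log w_{bd}$ over all deployments, the sum running over adversary pairs. By linear programming duality there are numbers $\alpha_b$, $\beta_d$ with $\log w_{bd}\le\alpha_b+\beta_d$ on all these pairs, and with equality where $\bar y_{bd}>0$. Multiplying all weights of $b$ by $e^{-\alpha_b}$ does not change its preference. So, with $\omega_d=e^{\beta_d}$, we may assume that
\begin{equation*}
w_{bd}\le\omega_d,\quad\text{with equality if }\bar y_{bd}>0 .
\end{equation*}
Call a pair $(b,d)$ \emph{tight} if $w_{bd}=\omega_d$. Call a deployment \emph{proper} if all its positive entries in unpinned columns are on tight pairs. Then $\bar y$ is proper. For a deployment $y$ and a pinned $d$, put
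\begin{equation*}
\phi_d(y)=\min\{w_{bd}:y_{bd}>0\},
\end{equation*}
and let $\Phi(y)$ be the sum of $\phi_d(y)$ over all pinned $d$. Since $\Phi$ takes finitely many values, it has a maximizer $y$ among the proper deployments.

We show that every such maximizer is stable. Suppose that $b$ can afford a set $N$ of greater weight than the set $P$ of its pinned adversaries in $\cD$. Replace row $b$ by the entries $y_{bd}+h_d$ on $N$ and zeros elsewhere. Then set to zero every column that is not full, and call the resulting shipment $y'$. The tight pairs and the positive entries of $y'$ form a bipartite graph that carries the complete shipment $\bar y$. By (F2) it carries a deployment $y^*$ that pins every full column of $y'$. A positive entry of $y^*$ on a pair that is not tight lies in such a column, so $y^*$ is proper.

Now compare $\Phi(y^*)$ with $\Phi(y)$ column by column.
\begin{enumerate}
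\item Suppose $d$ is pinned in $y$, and $d\in N$ or $y_{bd}=0$. Then column $d$ is the same in $y'$ and $y$. Any new contributor in $y^*$ has the largest possible weight $\omega_d$, so $\phi_d(y^*)\ge\phi_d(y)$.
\item Any other $d$ pinned in $y$ lies in $P\setminus N$ and has $y_{bd}>0$. Its term falls by at most $\phi_d(y)\le w_{bd}$.
\item Each $d\in N\setminus P$ is newly pinned. Since $y$ is proper, all its contributors in $y^*$ other than $b$ are on tight pairs. So $\phi_d(y^*)\ge w_{bd}$.
\end{enumerate}
The remaining columns can only add to $\Phi$. Therefore
\begin{equation*}
\Phi(y^*)-\Phi(y)\ge\sum_{d\in N\setminus P}w_{bd}-\sum_{d\in P\setminus N}w_{bd}>0,
\end{equation*}
a contradiction.

Among the maximizers, choose $y$ with the fewest positive entries and positive gaps in total. Suppose one component contains two positive gaps. Along a simple path between them, alternately add and subtract $t$, and increase $t$ until an entry or a gap vanishes. No entry becomes positive and no pinned column becomes unpinned. The result is therefore a proper deployment with no smaller $\Phi$, contrary to the choice of $y$. If a component $Q$ had no positive gap, then $p(Q\cap\cD)=p(Q\cap\cB)$, contrary to genericity. $\square$

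\smallskip
Fix this $y$, and let $\cS=\{d\in\cD:h_d>0\}$. If $Q_d$ is the component of $d\in\cS$, then
\begin{equation}\label{eq:gap}
h_d=p(Q_d\cap\cD)-p(Q_d\cap\cB).
\end{equation}
The sets $Q_d$ are disjoint, so by genericity the positive gaps are distinct.

For $b\in\cB$, let $d(b)$ be the member of $\cS$ in its component. Choose a simple path from $b$ to $d(b)$ in the graph of $y$. Let $\Delta^b$ be the $\cB\times\cD$ matrix with entries $+1,-1,\dots,+1$ along this path and zeros elsewhere. Its row $b$ and its column $d(b)$ sum to $1$, and all its other rows and columns sum to $0$. Both $y+\varepsilon\Delta^b$ and $y-\varepsilon\Delta^b$ are nonnegative for small $\varepsilon>0$.

We need a similar perturbation within $\cC$. Call a connected component of the adversary graph induced on $\cC$ a \emph{theater}. Let $e_i$ denote the $i$-th unit column vector.

\begin{lemma}\label{lem:shift}
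Let $c$ and $v$ lie in one theater $\cK$. There is a matrix $\Theta^{cv}$, zero off the adversary pairs of $\cK$ and negative only where $x$ is positive, whose row sums are zero and whose vector of column sums is $e_v-e_c$.
\end{lemma}

\pf{Lemma~\ref{lem:shift}}
Fix $c$, and let $R$ be the set of $v\in\cK$ for which such a matrix exists. The zero matrix shows that $c\in R$. Let $P$ be the set of $i\in\cK$ with $x_{ij}>0$ for some $j\in R$. For such $i$ and $j$ and any $j'\in\cA_i\cap\cK$, the matrix $\Theta^{cj}+e_i(e_{j'}-e_j)^T$ shows that $j'\in R$. Hence $\cA(P)\cap\cK\subseteq R$.

Under $x$, therefore, $P$ sends all its power to $R$, and $R$ receives power only from $P$. So $p(P)=p(R)$, and genericity gives $P=R$. Thus $\cA(R)\cap\cK\subseteq R$, and $R=\cK$ because $\cK$ is connected. $\square$

\smallskip
Say that a country \emph{attacks optimally} in $U$ if no change of its row increases the total weight of its adversaries that are not safe. This holds automatically if it has no safe adversary.

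\begin{lemma}\label{lem:test}
Suppose every country attacks optimally in $U$. If nobody is unsafe, then $U$ is an equilibrium. It is also an equilibrium if exactly one country $v$ is unsafe, $v$ gives no support, and each friend $f$ of $v$ satisfies one of the following.
\begin{itemize}
\item[(i)] $f$ gives no support and $m_f<-m_v$.
\item[(ii)] $f$ has uniform preferences, no safe adversary and no reserve, and it allocates power only to $v$ and to precarious countries.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{lem:test}}
A surviving country whose friends all survive can gain only at its adversaries, and optimal attack rules this out. Country $v$ gives no support, so it cannot raise its own margin. Its friends all survive, so it cannot raise its score either.

A friend of type (i) can save $v$ only by giving support greater than $m_f$, which makes the friend itself unsafe. Any other deviation saves no new friend, and so cannot raise its score.

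A friend of type (ii) attains every goal except the one at $v$. To attain that one it must increase $u_{fv}$, and hence decrease $u_{fj}$ for some precarious $j$. It then loses its goal at $j$, so its score does not rise. $\square$

\smallskip
Define $U^0$ by
\begin{equation*}
u_{bd}=u_{db}=y_{bd},\qquad u_{dd}=h_d,\qquad u_{cc'}=x_{cc'}
\end{equation*}
for $b\in\cB$, $d\in\cD$ and $c,c'\in\cC$, with all other entries zero. Nobody gives support. The margin is $h_d$ at $d\in\cD$ and zero on $\cB\cup\cC$, so $\cS$ is the set of safe countries. Only members of $\cB$ have safe adversaries, and they attack optimally because $y$ is stable. By Lemma~\ref{lem:test}, $U^0$ is an equilibrium. Hence, for weighted preferences and generic powers, a group fails to be secure only if some equilibrium leaves one of its members unsafe.

\subsection{Hierarchies: Proof}

For sufficiency we use widely separated powers. Call $p$ \emph{steep} if its entries are distinct and each exceeds twice the sum of all smaller entries. The steep vectors that rank the countries in a prescribed order form a nonempty open set.

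At a steep vector an equilibrium exists for all monotone preferences. Indeed, let each country $j$ that has a stronger adversary be attacked with exactly $p_j$ by its strongest adversary, and keep all other power in reserve. This is feasible, and everyone survives. The only unattained goals are at unattacked countries that are stronger than each of their adversaries, and no deviation attains those.

\pf{Theorem~\ref{thm:h}}
\emph{(a) implies (b).} Take any steep $p$ in which $g_1,\dots,g_r$ are the strongest countries, in this order. Let $W_t$ be the set of unlisted members of $\cT$ whose first related listed country is $g_t$. Let $g_t$ put weight $n$ on each member of $W_t$, and let all other weights be $1$.

By (H1) and (H2), every adversary of a member of $\{g_t\}\cup W_t$ is weaker than $g_t$. The threats against this set therefore total less than $p_{g_t}$. Whatever the others do, $g_t$ can give each $v\in W_t$ the support $\tau_v$ and reserve the rest. By (\ref{eq:margin}), $g_t$ and all of $W_t$ then survive, and its score is at least $n|W_t|$. Its score is smaller whenever a member of $W_t$ is unsafe. So $\{g_t\}\cup W_t$ survives in every equilibrium. These sets cover $\cT$.

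\emph{(b) implies (c).} Every nonempty open set contains a generic vector.

\emph{(c) implies (a).} Let $\cT$ be secure, and take the objects of Section~\ref{sec:con}. Each step below modifies $U^0$ without introducing support, and $\varepsilon>0$ is sufficiently small.

\emph{Step 1: if $v\in\cT$ is related to a member of $\cS$, then the related member with the largest gap is its friend.} Suppose that member is an adversary $a$. Move the reserve $h_a$ of $a$ into its attack on $v$. Since $v\in\cB$, we now have $m_v=-h_a$, and no other margin changes. The safe countries and the attacks on $\cD$ are unchanged, so everyone still attacks optimally. The positive gaps are distinct, so each friend of $v$ has margin less than $h_a$. By Lemma~\ref{lem:test} this is an equilibrium, contrary to security.

Let $\cT'$ consist of the members of $\cT\setminus\cD$ that are related to no member of $\cS$. Their friends have margin zero in $U^0$.

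\emph{Step 2: $\cT'\subseteq\cC$.} Suppose $v\in\cT'\cap\cB$. Replace the attacks of $\cD$ on $\cB$ by $(y+\varepsilon\Delta^v)^T$, and lower the reserve of $d(v)$ by $\varepsilon$. Then $m_v=-\varepsilon$. All other margins and all attacks on $\cD$ are unchanged. Lemma~\ref{lem:test} again gives a contradiction.

\emph{Step 3: a theater $\cK$ that meets $\cT'$ has no adversary outside $\cK$.} Let $v\in\cT'\cap\cK$, and suppose $c\in\cK$ has an adversary $b\notin\cK$. Necessarily $b\in\cB$. Replace the attacks of $\cB$ on $\cD$ by $y-\varepsilon\Delta^b$, set $u_{bc}=\varepsilon$, and replace $x$ by $x+\varepsilon\Theta^{cv}$. This is a strategy matrix. In it $m_v=-\varepsilon$, the margin of $d(b)$ has grown by $\varepsilon$, and all other margins are unchanged. So $\cS$ is still the set of safe countries.

The amount that $b'\in\cB$ needs to bring the margin of an adversary $d\in\cD$ down to zero is $p_d-\sum_{b''\in\cB\setminus\{b'\}}u_{b''d}$, which is continuous in $\varepsilon$. Each of the finitely many sets that cost $b'$ more than $p_{b'}$ under $y$ therefore still does. Thus everyone attacks optimally, and Lemma~\ref{lem:test} gives a contradiction.

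\emph{Step 4: if $k$ is the strongest member of such a theater $\cK$, then $\cT'\cap\cK\subseteq\{k\}\cup\cF_k$.} Suppose $v\in\cT'\cap\cK$ is neither $k$ nor a friend of $k$. Replace $x$ by $x+\varepsilon\Theta^{kv}$, and then let each attacker of $k$ move that attack into its reserve. Now $m_v=-\varepsilon$ and $m_k=p_k$, and all other margins are unchanged. By Step 3, each adversary of $k$ lies in $\cK$. It is too weak to bring $m_k$ down to zero, and it has no other safe adversary. So everyone attacks optimally. The friends of $v$ have margin zero, and Lemma~\ref{lem:test} gives a contradiction.

Now list the members of $\cS$ by decreasing gap, then the members of $\cD\setminus\cS$, and then the strongest member of each theater that meets $\cT'$. This list is peaceful. Let $v\in\cT$ be unlisted. If $v$ is related to a member of $\cS$, Step 1 gives (H2). Otherwise $v\in\cT'$. By Steps 2--4, $v$ is then a friend of the listed member of its theater, and it has no listed adversary. The list is therefore a hierarchy. $\square$

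\subsection{Concerts: Proof}

For necessity we let strong countries tie one another down, one attacking a third country and another supporting it. The amounts come from the recursion of \cite{pag}, which we apply to these indirectly opposed pairs in place of adversary pairs.

\pf{Theorem~\ref{thm:c}}
\emph{(a) implies (b).} Let $\cZ$ be a concert and $\cT_0=\cT\setminus(\cZ\cup\cF(\cZ))$. Take any steep $p$ that ranks $\cZ$ first and $\cT_0$ next, and put $M=p(\bn\setminus\cZ)$.

Fix $g\in\cZ$ and any strategies of the other countries. By (C1), all attacks on $\{g\}\cup\cF_g$ and all support given to $\cA_g$ come from outside $\cZ$. Together they total at most $M$. Also $p(\cA_g)\le M$, while $p_g>2M$. So $g$ can give each friend $j$ the support $\tau_j$, and attack each adversary $j$ with $p_j$ plus the support that $j$ receives. By (\ref{eq:margin}) it then survives and attains every goal. By monotonicity it does so in every equilibrium, and hence $\cZ\cup\cF(\cZ)$ survives.

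The adversaries of $v\in\cT_0$ lie outside $\cZ\cup\cT_0$, so their total power is less than $p_v$. Thus $v$ can always survive by reserving its power, and by (P1) it survives in every equilibrium.

\emph{(b) implies (c).} Uniform preferences are monotone, and the open set contains a generic vector.

\emph{(c) implies (a).} Take the objects of Section~\ref{sec:con}. Call $(a,j,f)$ a \emph{front} if $a,f\in\cS$ and $j\in\cA_a\cap\cF_f$. Then $a\ne f$ and $j\in\cB$. Order the fronts arbitrarily. Starting from $z(0)=(h_d)_{d\in\cS}$, treat the $\ell$-th front $(a,j,f)$ by
\begin{equation}\label{eq:rec}
\begin{aligned}
t_\ell&=\min\{z_a(\ell-1),z_f(\ell-1)\},\\
z(\ell)&=z(\ell-1)-t_\ell(e_a+e_f).
\end{aligned}
\end{equation}
Let $\cZ$ be the set of countries whose final entry is positive. It is peaceful, and no front has both $a$ and $f$ in $\cZ$. Hence
\begin{equation}\label{eq:z}
\cA(\cZ)\cap(\cZ\cup\cF(\cZ))=\emptyset .
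\end{equation}

No step of (\ref{eq:rec}) compares two equal positive entries. Indeed, the positive entries of $z(\ell)$ have the form $\sum_{i\in Q}\pm p_i$ for pairwise disjoint nonempty sets $Q$. This holds initially by (\ref{eq:gap}). Two such entries differ by genericity, and a step replaces them by zero and by their difference, which preserves the form. It follows that for $d\in\cS$ and small $\varepsilon>0$, starting from $z(0)-\varepsilon e_d$ gives the same zero pattern at every step, and so the same $\cZ$.

We build a matrix $U^1$ from $U^0$ in two stages.
\begin{enumerate}
\item For the $\ell$-th front $(a,j,f)$, move $t_\ell$ from the reserve of $a$ into its attack on $j$, and $t_\ell$ from the reserve of $f$ into support for $j$. These changes cancel in $m_j$. After all fronts are treated, let the \emph{cost} of $d\in\cD$ be $p_d$ minus the support that $d$ gives. Costs are nonnegative.
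\item Discard the rows of $\cB$, and let its members choose in turn. From its adversaries in $\cD$ that have not yet been chosen, $b$ picks a set of largest cardinality with total cost at most $p_b$. It attacks each with exactly its cost and reserves the rest.
\end{enumerate}

Members of $\cD$ receive no support, so the margin of $d\in\cD$ is its cost minus its threat, and is nonnegative. Members of $\cB\cup\cC$ are precarious and give no support. Everyone attacks optimally. This needs checking only for $b\in\cB$. After a deviation by $b$, consider its adversaries in $\cD$ that are not safe and were not chosen by others. They cost at most $p_b$ in total and were available at its turn, so they are no more numerous than the set it picked.

Members of $\cD\setminus\cZ$ have no reserve and no safe adversary, and they allocate power only to $\cB$. We now modify $U^1$ so that a single $v\in\cT\cap(\cB\cup\cC)$ with no friend in $\cZ$ becomes unsafe. Its precarious friends in $\cB\cup\cC$ will satisfy condition (i) of Lemma~\ref{lem:test}, and its friends in $\cD\setminus\cZ$ will satisfy condition (ii).

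\emph{Step 1: $\cT\cap\cA(\cZ)=\emptyset$.} Suppose $v\in\cT$ has an adversary $a\in\cZ$. Then $v\in\cB$, and by (\ref{eq:z}) it has no friend in $\cZ$. Move the remaining reserve of $a$ into its attack on $v$. Only $m_v$ changes, and everyone still attacks optimally. Lemma~\ref{lem:test} gives an equilibrium in which $v$ is unsafe, contrary to security. With (\ref{eq:z}), this proves (C1).

Let $\cT_0=\cT\setminus(\cZ\cup\cF(\cZ))$.

\emph{Step 2: $\cT_0\cap\cB=\emptyset$.} Suppose $v\in\cT_0\cap\cB$. Repeat the recursion and both stages, starting with the attacks $(y+\varepsilon\Delta^v)^T$ on $\cB$ and the reserves $z(0)-\varepsilon e_{d(v)}$. The set $\cZ$ is unchanged. The resulting matrix has all the properties listed for $U^1$, except that $m_v=-\varepsilon$. Lemma~\ref{lem:test} gives a contradiction.

\emph{Step 3: $\cT_0$ is peaceful.} The adversaries of $\cD$ lie in $\cB$. By Step 2, an adversary pair in $\cT_0$ would therefore lie in one theater $\cK$. There are two cases.

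Suppose first that some $c\in\cK$ has an adversary $b\in\cB$. Let $v$ be a member of the pair other than $c$. Replace $x$ by $x+\varepsilon\Theta^{cv}$, taking $\varepsilon$ also smaller than $p_b$ and every positive cost. Redo stage 2) with $b$ choosing first and with $c$ added to its candidates at cost $\varepsilon$. Some optimal choice of $b$ contains $c$: an optimal set without $c$ must have a member of positive cost, and that member can be exchanged for $c$. Let $b$ make this choice. Then $m_v=-\varepsilon$, and all other members of $\cB\cup\cC$ are precarious. The argument for optimal attack is unchanged, with $c$ counted among the candidates of $b$. Lemma~\ref{lem:test} gives a contradiction.

Suppose instead that $\cK$ has no adversary outside $\cK$. Let $k$ be its strongest member, and let $v$ be a member of the pair other than $k$. In $U^1$, replace $x$ by $x+\varepsilon\Theta^{kv}$, and move all attacks on $k$ into reserve. As in Step 4 of the preceding proof, $m_v=-\varepsilon$, $m_k=p_k$, the other margins are unchanged, and everyone attacks optimally. If $k$ is a friend of $v$, it satisfies (ii), because it spends all its power on adversaries and these are all precarious. Lemma~\ref{lem:test} gives a contradiction.

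This proves (C2), so $\cZ$ is a concert. $\square$

\subsection{Consequences: Proof}

\pf{Corollary~\ref{cor}}
1) In a hierarchy for $\bn$, an adversary of $g_1$ would be unlisted by (H1) and would violate (H2). So $g_1$ is neutral. If there is no neutral country, Theorem~\ref{thm:h} shows that $\bn$ is not secure. Since the equilibrium $U^0$ exists, some equilibrium has an unsafe country.

2) For $\cT=\bn$, condition (C1) says that all members of $\cZ$ are neutral. Condition (C2) then says that $\cF(\cZ)$ meets every adversary pair. This holds for some such $\cZ$ exactly when it holds for the set of all neutral countries.

3) Let $\cT=\{u,v\}$. If a friend $f$ of one is not an adversary of the other, then $\{f\}$ is a concert, and so a hierarchy also exists. Conversely, take a hierarchy, and let $g$ be the first listed country related to $u$ or $v$. If $g$ were an adversary of one of them, that one would be unlisted and would violate (H2). So $g$ is a friend of one and an adversary of neither. $\square$

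\smallskip
Part 2) can be checked in linear time. Allowing the priorities to be chosen makes the corresponding question hard.

\begin{proposition}\label{prop:np}
It is NP-complete to decide from the relations whether the conditions of Theorem~\ref{thm:h} hold for $\cT=\bn$.
\end{proposition}

\pf{Proposition~\ref{prop:np}}
A hierarchy is a certificate. For hardness, take a formula in conjunctive normal form. Create a country for each literal, make complementary literals adversaries, and add a neutral country that is a friend of all literals. For each clause create two mutually adversarial countries, both friends of the literals in that clause.

A satisfying assignment gives a hierarchy: list the neutral country and then the true literals. Conversely, a hierarchy omits at least one country of each clause. That country has a listed friend, which is a literal of the clause. The listed literals are consistent by (H1), so they extend to a satisfying assignment. $\square$

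\section{Conclusion}

With generic powers and weighted preferences, the power allocation game always has an equilibrium in which everyone survives. Whether survival can be guaranteed in all equilibria is decided by the network. A group needs a hierarchy if priorities can be chosen, and a concert if all relations are valued equally. For the whole world, both require a country without adversaries.

Our theorems say when some generic power vector secures a group. They do not describe all such vectors, and they concern pure strategies, real allocations and unilateral deviations. A natural next question is which further networks become securable when several friends can commit to a joint rescue.

\end{document}
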